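# A Polynomial Time Approximation Scheme for Makespan on Uniform Machines with Capacity Constraints, with a Nearly Matching Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study makespan minimization for $n$ jobs on an arbitrary number of machines of different speeds, where every machine has its own limit on the number of jobs it may receive. The best ratio previously known was 2. We give a deterministic $(1+\epsilon)$-approximation algorithm that violates no limit and runs in time $f(\epsilon)\,n^{O((1/\epsilon)\log(1/\epsilon))}\,\mathrm{poly}(|I|)$, where $|I|$ is the input length. Efficient approximation schemes are known if the speeds are equal or the limits are absent. We prove that none exists for the combined problem unless FPT = W[1], even if every limit is 4. Under the Exponential Time Hypothesis (ETH), the exponent cannot be lowered to $O((1/\epsilon)^{1-\delta})$ for any $\delta>0$.

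**Key words.** Uniform machines, capacity constraints, makespan, approximation scheme, parameterized lower bound.

## 1 Introduction

In the uniform machine scheduling problem with capacity constraints, there are $n$ jobs with positive integer sizes $p_j$, and $m$ machines. Machine $i$ has a positive integer speed $s_i$ and an integer capacity $q_i$, where $1\le q_i\le n$ and $\sum_i q_i\ge n$. A schedule partitions the jobs into sets $S_1,\dots,S_m$ with $|S_i|\le q_i$. Its makespan is $\max_i\sum_{j\in S_i}p_j/s_i$. We denote the problem of minimizing the makespan by $Q/q_i/C_{\max}$. An approximation scheme is called *efficient* if its running time is $f(\epsilon)\,\mathrm{poly}(|I|)$ for a computable function $f$.

Tsai [15] introduced capacity constraints for two identical machines, with the makespan as objective. Yang, Ye and Zhang [17] treated the total weighted completion time in the same model by semidefinite programming. Woeginger [16] then gave fully polynomial schemes for a fixed number of identical machines. For arbitrarily many identical machines, the ratio for the makespan was lowered from 3 [18] to 3/2 [11], and finally Chen, Jansen, Luo and Zhang [5] found an efficient scheme. For uniform machines without capacities, Hochbaum and Shmoys [8] gave a polynomial time scheme and Jansen [10] an efficient one.

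Much less is known when speeds and capacities occur together. Chakrabarty, Krishnaswamy and Kumar [3] noted that this case had not been studied, and gave a quasi-polynomial scheme for maximizing the minimum load. For the makespan, the best ratio known to us is the ratio 2 that holds for unrelated machines [13, 14].

It does not help to treat the number of jobs as a second resource that may be exceeded slightly. Take $q+1$ unit jobs, a very fast machine of capacity $q$ and a slow machine of capacity 1. A single extra place on the fast machine lowers the optimum by an arbitrarily large factor.

In this paper we determine the approximability of $Q/q_i/C_{\max}$. We present a polynomial time approximation scheme that respects all capacities (Theorem 1). We also show that, unless FPT = W[1], there is no efficient scheme, and that under ETH our exponent is optimal up to a factor $(1/\epsilon)^{o(1)}$ (Theorem 2). The total weighted completion time is not treated here.

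The scheme rests on a dichotomy. If much faster machines hold enough small jobs, the few large jobs left fractional by a linear program can be traded for them. If they do not, the instance splits into two parts whose interface has a short description. We borrow dual approximation and a dynamic program over machine sizes from [8], and the use of a mixed integer program with few integer variables from [10].

## 2 Preliminaries

Assume that $1/\epsilon$ is an integer and at least 10. Let
$$b_\ell=(1+\epsilon)^\ell,\qquad h=\lceil\log_{1+\epsilon}(1/\epsilon)\rceil,\qquad R=\epsilon^{-6}.$$
Then $b_{\ell-h}\le\epsilon b_\ell<b_{\ell-h+1}$ and $h\le\epsilon^{-2}$.

Fix a target makespan $T$. Add $\sum_iq_i-n$ jobs of size zero, so that machine $i$ must receive exactly $q_i$ jobs. Round every positive job size down, and every number $s_iT$ up, to a power of $1+\epsilon$. A job or machine has *level* $\ell$ if its rounded value is $b_\ell$. Jobs of size zero have level $-\infty$, and $b_{-\infty}=0$. We write $\ell(i)$ for the level of machine $i$. From now on sizes are rounded sizes, and the *load* of a machine is the total size of its jobs.

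A *packing* gives each machine $i$ exactly $q_i$ jobs and load at most $b_{\ell(i)}$. A packing exists whenever some schedule has makespan at most $T$.

For a machine of level $\ell$, a job is *big* if its level lies in $(\ell-h,\ell]$, and *small* if its level is at most $\ell-h$. A *configuration* $K$ is a multiset of big levels of total size $p(K)\le b_\ell$. Thus $|K|<1/\epsilon$, and each level has at most $\epsilon^{-h}$ configurations.

Let $v(K)$ be $b_\ell-p(K)$ rounded up to a multiple of $\epsilon b_\ell$. We have $v(K)\le b_\ell$ and $p(K)+v(K)\le(1+\epsilon)b_\ell$. The pair $(|K|,v(K))$ is the *shape* of $K$. Each level has at most $2\epsilon^{-2}$ shapes.

We will divide jobs fractionally, and the *amount* of a fractional set of jobs is its fractional cardinality. A *fractional packing* of machine $i$ consists of numbers $y_{iK}\ge0$, for the configurations with $|K|\le q_i$, and $x_{iKt}\ge0$, for the small levels $t$, such that
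$$\sum_Ky_{iK}=1,\qquad \sum_tx_{iKt}=(q_i-|K|)\,y_{iK},\qquad \sum_tb_tx_{iKt}\le v(K)\,y_{iK}.\tag{1}$$

Two standard tools are needed. The first is a form of the classical majorization criterion, and the second is the rounding of Shmoys and Tardos [14]. Both are proved in the Appendix. We write $z^+=\max\{z,0\}$.

**Lemma 1** *Let $\phi_t\ge0$ be amounts of jobs of sizes $b_t$. Let $n_u,v_u\ge0$ be finitely many numbers with $\sum_un_u=\sum_t\phi_t$. The jobs can be divided into parts, part $u$ having amount $n_u$ and total size at most $v_u$, if and only if*
$$\sum_u(\theta n_u-v_u)^+\le\sum_t\phi_t(\theta-b_t)^+\quad\text{for all }\theta\ge0.\tag{2}$$

**Lemma 2** *Suppose that an integral number of jobs of each level is divided fractionally among some holders, and that each holder has an integral amount. In polynomial time one can find an integral division in which each holder has the same amount, receives only levels that it held before, and gains in load at most the largest size that it held.*

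## 3 Two Special Cases

We first consider a set of machines of one level in two cases: all capacities are equal, or all capacities are at least $2\epsilon^{-2}$. In both cases only the total use of each configuration matters.

Accordingly, we partition the machines of each level into at most $2\epsilon^{-2}$ *groups*. There is one group for each capacity below $2\epsilon^{-2}$ and one for all larger capacities. Given fractional packings of the machines of a group $G$, put $Y_{GK}=\sum_{i\in G}y_{iK}$.

**Lemma 3** *The jobs held by a group $G$ of level $\ell$ can be redistributed fractionally within $G$ so that the following holds.*

*(a) Machine $i$ holds amount $q_i$, has load at most $(1+2\epsilon)b_\ell$, and holds an amount less than $1/\epsilon$ of big jobs.*

*(b) All but at most $3\epsilon^{-2}$ machines hold an integral multiset of big jobs. If every $Y_{GK}$ is an integer, there are no exceptions.*

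**Proof.** If every $Y_{GK}$ is an integer, let $Y'_K=Y_{GK}$. Otherwise, consider the linear system in nonnegative variables $Y'_K$ that prescribes the same total for each shape, and the same amount of each big level, as $Y_G$ has. It has at most $2\epsilon^{-2}+h\le3\epsilon^{-2}$ equations. Let $Y'$ be a basic feasible solution.

Number the machines of $G$ as $1,\dots,|G|$ by nonincreasing capacity. Cover $[0,|G|]$ by consecutive intervals of lengths $Y'_K$, in order of nonincreasing $v(K)$. Let $y'_{iK}$ be the length of the intersection of $[i-1,i]$ with the interval of $K$.

Machine $i$ receives the big jobs $\sum_Ky'_{iK}K$. These are integral unless an endpoint of an interval lies strictly between $i-1$ and $i$, which proves (b). Moreover, $y'_{iK}>0$ implies $|K|\le q_i$. For equal capacities this holds because the shape of $K$ was already in use, and for large capacities because $|K|<1/\epsilon$.

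It remains to divide the small jobs $\phi$ of the group. Write $b=b_\ell$. We want a part of amount $y'_{iK}(q_i-|K|)$ and size at most $y'_{iK}(v(K)+\epsilon b)$ for every pair $(i,K)$. This will give (a). The requested amounts have the correct sum, since the totals of the shapes are preserved. Define
$$F_y(\theta)=\sum_{i,K}y_{iK}\big(\theta(q_i-|K|)-v(K)\big)^+,$$
$$F'(\theta)=\sum_{i,K}y'_{iK}\big(\theta(q_i-|K|)-v(K)-\epsilon b\big)^+.$$
By (1) and Lemma 1, $F_y(\theta)\le\sum_t\phi_t(\theta-b_t)^+$. By Lemma 1 again, it suffices to prove $F'\le F_y$. Clearly $F'\le F_{y'}$.

*Case 1. The capacities are equal.* The bracket in $F_y$ depends only on the shape of $K$. Hence $F_{y'}=F_y$.

*Case 2. The capacities are at least $2\epsilon^{-2}$.* If $\theta\ge\epsilon^2b$, then $\theta(q_i-|K|)\ge b\ge v(K)$. The positive parts in $F_y$ and $F_{y'}$ can therefore be dropped, and the two linear expressions that remain are equal.

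If $\theta<\epsilon^2b$, then $\theta|K|\le\epsilon b$. With the convex function $\psi(z)=(z-\epsilon b)^+$ we get
$$F'(\theta)\le\sum_{i,K}y'_{iK}\,\psi(\theta q_i-v(K))\le\sum_{i,K}y_{iK}\,\psi(\theta q_i-v(K))\le F_y(\theta).$$
For the middle inequality, note that $y$ and $y'$ couple the same distribution of capacities with the same distribution of values $v$. For $q\ge q'$ and $v\ge v'$, convexity gives
$$\psi(\theta q-v)+\psi(\theta q'-v')\le\psi(\theta q-v')+\psi(\theta q'-v).$$
Under this Monge condition the similarly ordered coupling, which is $y'$, has the least cost [9]. ∎

We call the machines excluded in (b) *exceptional*. One level has at most $6\epsilon^{-4}$ of them. The amount of big jobs that they hold is thus at most $6\epsilon^{-5}\le R$.

## 4 Approximation Algorithm for a Band of Machines

For integers $c<c'$, the *band* $[c,c')$ consists of the machines with $c\le\ell(i)<c'$. In the band problem we are given a multiset $J$ of jobs and an integer $r'\ge0$. Each machine of the band must receive exactly $q_i$ jobs of $J$. The remaining jobs go to a *store*, which must receive exactly $r'$ jobs, all of level at most $c'-10h$. The store will represent the machines above the band.

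The *reserve* of level $\ell$ is the amount of jobs of level at most $\ell-h$ that lie in the store or on machines of level at least $\ell+9h$.

Let $z_t\ge0$, for $t\le c'-10h$, be the amount of level $t$ in the store. Let $K_t$ be the multiplicity of $t$ in $K$, and $J_t$ its multiplicity in $J$. Undefined variables are read as zero. We use the following mixed integer program:

$$\text{(MIP)}\qquad\begin{aligned}
&\text{(1) holds}&&\text{for every machine of the band},\\
&\textstyle\sum_tz_t=r',\\
&\textstyle z_t+\sum_{i,K}(K_ty_{iK}+x_{iKt})=J_t&&\text{for every level }t,\\
&\textstyle\sum_{t\le\ell-h}\Big(z_t+\sum_{i:\ell(i)\ge\ell+9h}\sum_Kx_{iKt}\Big)\ge hR&&\text{for }c\le\ell\le c'-10h,\\
&Y_{GK}\in\mathbb Z&&\text{for all }K\text{ and groups }G\text{ of level}>c'-10h.
\end{aligned}$$

The number of integer variables is at most $20h\,\epsilon^{-h-2}$, which depends only on $\epsilon$. By Lenstra's theorem [12], (MIP) can be solved in time $f(\epsilon)\,\mathrm{poly}(|I|)$.

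**Algorithm B**

1. **Solving:** Find a solution of (MIP), or report that there is none.

2. **Sorting:** Apply Lemma 3 to every group of the band.

3. **Trading:** For $\ell=c,c+1,\dots,c'-10h$ in this order, exchange all big jobs on the exceptional machines of level $\ell$ for an equal amount of jobs from the reserve of level $\ell$. Each machine, and the store, receives the same amount as it gives.

4. **Rounding:** Keep the big jobs where they are. Apply Lemma 2 to the small jobs of all machines together with the jobs in the store. ∎

## 5 Analysis of the Approximation Method

**Lemma 4** *When Step 3 reaches level $\ell$, the reserve of level $\ell$ is at least $R$. Hence the exchange is possible.*

**Proof.** The reserve is at least $hR$ after Step 1. Step 2 does not change it, because jobs move only between machines of one level.

Consider the exchange at a level $\ell'<\ell$. Whatever the store or a machine of level at least $\ell+9h$ gives up in this exchange is replaced by an equal amount of jobs of level at most $\ell'$. If $\ell'\le\ell-h$, the new jobs count towards the reserve of level $\ell$, so that reserve does not decrease. Each of the other $h-1$ exchanges decreases it by at most $R$. ∎

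**Lemma 5** *If (MIP) is feasible, Algorithm B solves the band problem with load at most $(1+4\epsilon)b_{\ell(i)}$ on every machine $i$.*

**Proof.** After Step 2 the loads are at most $(1+2\epsilon)b_{\ell(i)}$. There is no exceptional machine above level $c'-10h$.

In the exchange at level $\ell$, an exceptional machine replaces big jobs by small ones, so its load does not increase. The big jobs have level at most $\ell\le c'-10h$. They are therefore allowed in the store, and they are small for every machine that receives them. A machine of level $L$ gains, over all exchanges, a load of at most
$$\sum_{\ell\le L-9h}R\,b_\ell\le R\,\epsilon^9\,\frac{1+\epsilon}{\epsilon}\,b_L\le\epsilon\,b_L.$$

After Step 3, every machine holds an integral multiset of big jobs and a total amount $q_i$. Thus Lemma 2 applies in Step 4. It preserves all amounts, puts only permitted levels into the store, and adds at most $\epsilon b_{\ell(i)}$ to the load of machine $i$. ∎

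## 6 The General Case

Let $c_0$ be the least finite level of a job or machine, and let $c_1$ be one more than the greatest. Then $c_1-c_0=O(|I|/\epsilon)$ for the targets $T$ used below.

A *state* at an integer $c$ with $c_0<c<c_1$ consists of

- an integer $r$ with $0\le r<hR$, and
- integers $a_t$ with $0\le a_t\le n$, for $c-10h<t<c$.

It records what is left for the machines of level at least $c$: there are $a_t$ jobs of level $t$, and $r$ jobs of level at most $c-10h$ whose exact levels are forgotten. At $c_0$ there is one state, in which $r$ is the number of jobs of size zero and all $a_t$ vanish. At $c_1$ there is one state, in which all entries vanish.

Given a state $(r,a)$ at $c$ and a state $(r',a')$ at $c'>c$, form $J$ as follows. Take

- $r$ *placeholders* of size zero,
- $a_t$ jobs of level $t$, for $c-10h<t<c$, and
- all jobs whose levels lie in $[c,c')$.

Then delete $a'_t$ jobs of level $t$, for $c'-10h<t<c'$. We draw an arc from the first state to the second if this deletion is possible and (MIP) is feasible for the band $[c,c')$ with $J$ and $r'$.

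**Lemma 6** *If a packing exists, there is a path from the state at $c_0$ to the state at $c_1$.*

**Proof.** Fix a packing. Among the jobs on machines of level at least $c$, let $r(c)$ count those of level at most $c-10h$, and let $a_t(c)$ count those of level $t$. Call $c$ a *cut* if $r(c)<hR$ or $c\in\{c_0,c_1\}$. These numbers define a state at every cut. We show that the states at consecutive cuts $c<c'$ are joined by an arc.

The machines of level at least $c$ hold all jobs of level at least $c$, together with the jobs counted by $a(c)$ and $r(c)$. Replace the last kind by placeholders. From the machines of level at least $c'$, discard the jobs of level at least $c'$ and those counted by $a(c')$. Move their remaining $r(c')$ items to the store.

This is an integral solution of the band problem with loads at most $b_{\ell(i)}$. It satisfies every constraint of (MIP), except perhaps the reserve constraints.

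Let $c\le\ell\le c'-10h$. The integer $\ell+9h$ lies strictly between $c$ and $c'$, so it is not a cut. Hence the packing has at least $hR$ jobs of level at most $\ell-h$ on machines of level at least $\ell+9h$. Each of them, or its placeholder, is now in the store or on such a machine of the band. The reserve constraints hold. ∎

**Lemma 7** *From any such path one obtains an assignment of all jobs in which machine $i$ has exactly $q_i$ jobs and load at most $(1+5\epsilon)b_{\ell(i)}$.*

**Proof.** Follow the path and run Algorithm B on each arc. We maintain the following invariant at a state $(r,a)$ at $c$. The unassigned jobs are all jobs of level at least $c$, $a_t$ jobs of level $t$ for $c-10h<t<c$, and $r$ jobs of level at most $c-10h$. This holds at $c_0$.

On the next arc, identify the last $r$ jobs with the placeholders. Every item put into the store then represents a job of level at most $c'-10h$, so the invariant holds at $c'$. At $c_1$ no job remains.

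For $c=c_0$ the placeholders represent jobs of size zero. For $c>c_0$ the jobs that they represent have total size at most
$$hR\,b_{c-10h}\le\epsilon^{-2}\epsilon^{-6}\epsilon^{10}\,b_c=\epsilon^2b_c.$$
The bound now follows from Lemma 5. ∎

Run this procedure for every power $T$ of $1+\epsilon$ between $\max_jp_j/\max_is_i$ and $(1+\epsilon)\sum_jp_j/\min_is_i$. Delete the jobs of size zero and output the best schedule found.

One of these targets lies between the optimum and $1+\epsilon$ times the optimum. For that target, Lemmas 6 and 7 yield a schedule. After undoing the two roundings, its makespan exceeds the optimum by a factor of at most
$$(1+\epsilon)^3(1+5\epsilon)\le1+10\epsilon.$$
There are at most $hR(n+1)^{10h}$ states at each $c$, and each pair of states requires one solution of (MIP). Since $h=O((1/\epsilon)\log(1/\epsilon))$, rescaling $\epsilon$ gives our first result.

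**Theorem 1** *For every $0<\epsilon\le1/2$, there is a deterministic $(1+\epsilon)$-approximation algorithm for $Q/q_i/C_{\max}$ with running time*
$$f(\epsilon)\;n^{O((1/\epsilon)\log(1/\epsilon))}\;\mathrm{poly}(|I|),$$
*where $f$ is computable. The number of machines, the speeds and the capacities are part of the input, and no capacity is exceeded.*

## 7 A Lower Bound on the Running Time

We reduce from the problem of finding a clique of size $k$ in a simple graph on $\{1,\dots,N\}$, where $2\le k\le N$. This problem is W[1]-hard [6]. Under ETH it has no algorithm of running time $f(k)N^{o(k)}$ for any computable $f$ [4].

Our machines with two exact fillings follow the reduction to 4-Partition in [7]. The labels below are due to Behrend [2], and such labels were used for lower bounds in [1]. The notation of this section is independent of the preceding ones.

Put $A=10^{60}$ and fix an integer $d\ge3$.

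**Lemma 8** *One can compute, in time polynomial in $k$, distinct integers $\lambda_1,\dots,\lambda_k\in[0,L]$, where $L=O(k^{d/(d-2)})$, with the following property. If $w_r$ are positive integers of sum at most $A$ and $\sum_rw_r(\lambda_{i_r}-\lambda_i)=0$, then $i_r=i$ for all $r$.*

See the Appendix for the proof.

**A system of equations.** Consider a program with *vertex registers* $X_1,\dots,X_k$, which never change, and *work registers* $\alpha,\beta,\gamma,z$. For every pair $i<j$ it does the following.

1. Set $\alpha$, $\beta$ and $\gamma$ to zero.
2. For every ordered pair $(\mu,\nu)$ of adjacent vertices, choose $z\in\{0,1\}$. Add $z$ to $\alpha$ a total of $\mu$ times, to $\beta$ a total of $\nu$ times, and to $\gamma$ once.
3. Test that $\alpha=X_i$, $\beta=X_j$ and $\gamma=1$.

Each assignment, choice, addition or test is one instruction, so there are $O(k^2N^3)$ instructions. Some initial values and choices pass all tests if and only if the graph has a $k$-clique. In that case all values can be taken in $\{0,\dots,N\}$.

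Introduce a variable with range $\{0,\dots,N\}$ for each register and each time $\tau\ge0$. At each time $\tau\ge1$, write a *copy equation* for every register that instruction $\tau$ leaves unchanged. Also write one equation for the instruction itself, of one of the forms
$$\alpha_\tau=0,\quad \alpha_\tau-\alpha_{\tau-1}-z_{\tau-1}=0,\quad z_\tau+z'_\tau=1,\quad \alpha_\tau-X_{i,\tau}=0,\quad\gamma_\tau=1.$$
Here $z'_\tau$ is an extra variable, and the forms for the other registers are analogous. Discard variables that occur in no equation.

Every equation $e$ now reads $\sum_xc_{ex}x=\eta_e$, where $\eta_e\in\{0,1\}$ and the nonzero coefficients are $\pm1$, at least one being positive. A variable of time $\tau$ occurs in at most three equations, all of time $\tau$ or $\tau+1$. The system is solvable if and only if there is a $k$-clique.

**Jobs.** The jobs are divided into classes.

- Each equation $e$ has two classes $(e,\sigma)$, for $\sigma=\pm1$.
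- Each variable $x$ has a class $(x)$.
- A variable that occurs in only $3-u$ equations also has $u$ *filler* classes.

A class *belongs to* $X_i$ if it comes from a variable or a copy equation of $X_i$. Its label $\lambda$ is then $\lambda_i$. All other classes are *work classes* and have label 0.

At any one time, at most 5 classes belong to each $X_i$, and there are at most 25 work classes. We may therefore give every class of time $\tau$ a *stage* $g\in\{30\tau,\dots,30\tau+29\}$ so that each work class is alone in its stage, and classes of the same $X_i$ have different stages. A stage and a label determine at most one class.

Let $W=100A^3L$. A class of stage $g$ and label $\lambda$ has the *first size*
$$P=10^g(W+A^2\lambda).$$
Except for fillers, it also has a *second size* $P+\Delta$, where
$$\Delta_{(e,\sigma)}=\sigma\,10^{g(e,+1)},\qquad \Delta_{(x)}=\sum_ec_{ex}10^{g(e,+1)}.$$
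In a class of stage $g$, the number $\Delta$ is a nonzero multiple of $10^g/A$, and $|\Delta|\le A\,10^g$.

Suppose that $e$ has $\deg(e)$ variables, of which $\mathrm{neg}(e)$ have coefficient $-1$. Class $(e,\sigma)$ contains $N\deg(e)$ jobs, and $\eta_e+N\,\mathrm{neg}(e)$ of them have the second size. Class $(x)$ contains $N$ jobs of each size. A filler class contains $2N$ jobs.

**Machines.** For each variable $x$ and each $\sigma=\pm1$, there are $N$ machines of type $(x,\sigma)$, each of capacity 4. The *own classes* of such a machine are $(x)$, the fillers of $x$, and the classes $(e,\sigma)$ with $c_{ex}\ne0$. These four classes have distinct stages, which differ by at most 59.

The *off filling* takes one job from each own class. From $(e,\sigma)$ it takes the second size exactly when $c_{ex}=-1$. From $(x)$ it takes the second size exactly when $\sigma=+1$. The *on filling* switches the size in every own class other than the fillers.

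The switches in the classes $(e,\sigma)$ change the total size by $\sigma\Delta_{(x)}$, and the switch in $(x)$ changes it by $-\sigma\Delta_{(x)}$. Thus both fillings have the same total size $B$, which we take as the speed of the machine. A nonempty proper subset of the switches changes the total by a nonempty signed sum of distinct powers of ten, and such a sum is not zero.

There are exactly four times as many jobs as machines. Moreover, *the total size of the jobs equals the total speed*. Indeed, giving every machine its off filling would use exactly the available jobs, except that in class $(e,\sigma)$ it would use $\eta_e$ too few jobs of the second size and $\eta_e$ too many of the first. The two resulting errors, for $\sigma=\pm1$, cancel.

**Lemma 9** *Let $\epsilon=1/(2A^2W)$. If four jobs form neither filling of a given machine, their total size differs from its speed $B$ by more than $\epsilon B$.*

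**Proof.** Let $g_1<g_2<g_3<g_4$ be the stages of the own classes, so that $10^{g_4}\le A\,10^{g_1}/10$. Every job of stage $g$ has size $10^g(W+\xi)$ with
$$|\xi|\le A^2L+A\le W/(50A).$$
Hence $B\le AW\,10^{g_1}$. It suffices to show that the difference is at least $10^{g_1}/A$.

*Case 1. The four jobs do not have the stages $g_1,\dots,g_4$.* Let $g$ be the highest stage at which the multiplicities differ. Then $g\ge g_1$, since otherwise the four jobs would have exactly those stages.

The sums of $10^{\text{stage}}$ over the four jobs and over the off filling differ by at least $10^g-4\cdot10^{g-1}=0.6\cdot10^g$. All eight jobs satisfy $10^{\text{stage}}\le A\,10^g$, so the terms $\xi$ contribute at most $0.16\,W10^g$. The difference is therefore at least $0.44\,W10^{g_1}$.

*Case 2. The four jobs have the stages $g_1,\dots,g_4$.* The difference is a multiple of $10^{g_1}/A$, so we only need to show that it is not zero. Suppose that it is zero.

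The labels contribute a multiple of $A^210^{g_1}$ to the difference. The terms $\Delta$ contribute at most $8A\,10^{g_4}<A^210^{g_1}$ in absolute value. Thus the contribution of the labels vanishes.

At the stage of a work class, the class of the job is forced. At the other stages, all own classes have one label $\lambda_i$. Lemma 8, with weights $10^{g_r-g_1}$, shows that the jobs have this label too. So the four jobs come from the own classes and arise from the off filling by some set of switches. As their total is $B$, this set contains no switch or all switches. This contradicts the hypothesis. ∎

**Lemma 10** *If the system is solvable, there is a schedule of makespan 1. If there is a schedule of makespan at most $1+\epsilon$, the system is solvable.*

**Proof.** Given a solution, use the on filling for $x$ machines of each type $(x,\sigma)$, and the off filling for the other $N-x$. The number of jobs of the second size used in class $(e,\sigma)$ is
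$$\sum_{x:\,c_{ex}=1}x+\sum_{x:\,c_{ex}=-1}(N-x)=\eta_e+N\,\mathrm{neg}(e).\tag{3}$$
In class $(x)$ it is $(N-x)+x=N$. All jobs are used exactly once, and the makespan is 1.

Conversely, take a schedule of makespan at most $1+\epsilon$. Every machine has exactly four jobs. By Lemma 9, no load exceeds the speed of its machine. Since the total size equals the total speed, every load equals the speed. By Lemma 9 again, every machine has one of its two fillings. Let $x$ be the number of machines of type $(x,+1)$ with the on filling. Counting the jobs of the second size in class $(e,+1)$ gives (3), which is equation $e$. ∎

The instance has $O(k^3N^4)$ jobs, and its numbers have polynomially many digits. A $(1+\epsilon)$-approximation algorithm decides whether there is a $k$-clique, and $1/\epsilon=O(k^{d/(d-2)})$.

An efficient scheme would therefore put the clique problem in FPT. Given $0<\delta<1$, choose $d$ with $(1-\delta)d/(d-2)<1$. Then $(1/\epsilon)^{1-\delta}=o(k)$, and we obtain our second result.

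**Theorem 2** *The following statements hold for $Q/q_i/C_{\max}$, with sizes and speeds encoded in binary, even if all capacities equal 4.*

*(a) There is no efficient approximation scheme unless FPT = W[1].*

*(b) Under ETH, there is no approximation scheme with running time $f(\epsilon)\,|I|^{O((1/\epsilon)^{1-\delta})}$, for any $0<\delta<1$ and any computable $f$.*

Note that the hard instances become easy, in this sense, if either feature is removed [5, 10]. Their speeds span an exponential range, and Theorem 2 makes no claim for polynomially bounded speeds.

## 8 Appendix

**Proof of Lemma 1.** Suppose that part $u$ contains an amount $x_{ut}$ of size $b_t$. Then
$$\theta n_u-v_u\le\sum_tx_{ut}(\theta-b_t)\le\sum_tx_{ut}(\theta-b_t)^+.$$
Taking positive parts and summing over $u$ gives (2).

Conversely, assume (2). Consider the divisions with the prescribed amounts. Their vectors $z$ of total sizes form a nonempty polytope. If none satisfies $z\le v$, separation gives $\lambda\ge0$ with $\lambda\cdot z>\lambda\cdot v$ for all of them.

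Order the parts by nonincreasing $\lambda_u$, and fill them in this order with the smallest jobs still available. Let $U$ be an initial segment of the parts with positive total amount, and let $\theta$ be the largest size that it receives. It receives all jobs smaller than $\theta$ and none larger. Hence
$$\sum_{u\in U}(\theta n_u-z_u)=\sum_t\phi_t(\theta-b_t)^+\ge\sum_{u\in U}(\theta n_u-v_u).$$
So $\sum_Uz_u\le\sum_Uv_u$. This is also true for segments of amount zero. Summation by parts gives $\lambda\cdot z\le\lambda\cdot v$, a contradiction. ∎

**Proof of Lemma 2.** Arrange the contents of each holder by nonincreasing size, and cut them into consecutive slots of amount 1. This is a fractional solution of a transportation problem between levels and slots, with integral supplies and demands. An integral solution on the same support can be found in polynomial time.

The job placed in any slot but the first is no larger than the total size previously in the preceding slot. The job in the first slot is no larger than the largest size held before. Summing over the slots gives the claim. ∎

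**Proof of Lemma 8.** Let $M=\lceil(dk)^{1/(d-2)}\rceil$. The vectors in $\{0,\dots,M-1\}^d$ have at most $dM^2$ different lengths. Some sphere about the origin therefore contains at least $M^{d-2}/d\ge k$ of them.

Read $k$ of these vectors as numbers in base $AM$, and put $L=(AM)^d$. No carries occur on either side of $\sum_rw_r\lambda_{i_r}=(\sum_rw_r)\lambda_i$, so the same equation holds for the vectors. A point of a sphere is a convex combination, with positive weights, of points of that sphere only if they all coincide with it. ∎
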